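\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Short Derivation of the Likelihood Ratio Limit for the Number of Regimes in Markov Regime Switching Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio test statistic for $M_0$ regimes against $M_0+1$ regimes has a nonstandard limit. Kasahara and Shimotsu (2018) derive it from bounds on six derivatives of the filtered density. This paper gives a short derivation from one first-order perturbation of the filter and a union bound. For $M_0=1$, we recover their null limits under their assumptions, including both normal models with the rate $n^{-1/8}$. For general $M_0$, a counterexample shows that their limit is not correct as stated, and the same proof gives the corrected limit for every $M_0\geq2$. The limit under local alternatives is also obtained.
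\end{abstract}

\section{Introduction}

Since \citet{hamilton}, Markov regime switching models have been a standard description of economic time series, and every application must choose the number of regimes. The likelihood ratio test statistic (LRTS) for $M_0$ regimes against $M_0+1$ is hard to analyze. Some transition probabilities are unidentified under the null hypothesis, and the information matrix is singular. With normal densities and serially uncorrelated regimes, the second-order terms are singular as well.

The case $M_0=1$ is studied by \citet{hansen}, \citet{garcia}, \citet{chowhite}, \citet{chp}, and \citet{quzhuo}. \citet{ks18} [KS hereafter] state the limit of the LRTS for every $M_0\geq1$ and allow uncorrelated regimes. To verify their quadratic expansion, they write the derivatives of the predictive density, up to the sixth, as multiple sums of conditional cumulants and show that each sum forgets its initial condition. \citet{quzhuo} also work with high-order derivatives of the filter, whose general theory is developed by \citet{tadic}. More recently, \citet{ekvall} give general limit theorems that take the quadratic expansion as an assumption, and \citet{rd} replace the limit distribution by simulation.

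This paper removes the need for these derivatives by two observations. First, when two nearly equal regimes are merged, the $(M_0+1)$-regime filter is \emph{exactly} an $M_0$-regime filter whose inputs are perturbed by one scalar process. The perturbation has the size of the local parameter, so a first-order expansion of the filter suffices. The only fourth-order calculation concerns a two-component mixture at a single date. Second, the remainder is smaller than the leading term by a power of $n$. We can therefore afford to lose a factor $\log n$, and a union bound over a grid replaces stochastic equicontinuity. The remainder is never differentiated. One argument covers every $M_0$ and all the densities considered by KS.

Our main result is Proposition \ref{P-main}. For $M_0=1$, it gives Propositions 8, 10, and 12 of KS in full. For $M_0\geq2$, it replaces their Propositions 14--16 with a different statement. Those propositions rest on an incorrect description of the parameters that generate the null distribution, and we give an example in which the conclusion of their Proposition 14 is false. The corrected limit has additional score components. For $M_0\geq2$, we assume that this enlarged score has nonsingular variance, that the true transition probabilities exceed twice the lower bound imposed in estimation, and that the likelihood uses the stationary initial distribution. We do not revisit the bootstrap.

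Several ingredients are borrowed. The decomposition of the transition matrix in Section \ref{S-merge} is that of \citet{wn}, with a different weight, and they also found the condition under which two regimes with the same density can be merged. The polynomial coordinates and the two cones for normal densities come from \citet{ks15} and KS. Filter contraction is classical \citep{az,lm,dmr}. \citet{gk} and \citet{agn} work directly with the two-state filter near an independent model. Our exponential inequality is a crude form of those of \citet{bt} and \citet{delyon}, and the maximization over cones follows \citet{chernoff} and \citet{andrews}. We prove what we need of these ingredients. No result of KS is used.

Section 2 states the assumptions, and Section 3 merges two regimes. Section 4 gives the quadratic expansion. Sections 5 and 6 give the limits under the null hypothesis and under local alternatives. All proofs are in Section 7.

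\section{Notation and assumptions}

We observe $Y_k$ and a covariate $W_k$, but not the regime $X_k$. Write $f_k(\gamma,\theta):=f(Y_k|Y_{k-1},\ldots,Y_{k-s},W_k;\gamma,\theta)$, where $\gamma\in\Theta_\gamma$ is common to all regimes, $\theta\in\Theta_\theta$ is regime specific, and both sets are compact. The $M$-regime parameter space $\Theta_M$ consists of all $\vartheta=(\gamma,\theta_1,\ldots,\theta_M,P)$ in which $P$ is a transition matrix with entries at least $\epsilon>0$. The true value is $\vartheta^*=(\gamma^*,\theta_1^*,\ldots,\theta_{M_0}^*,Q^*)$. Let $f_{ik}^*:=f_k(\gamma^*,\theta_i^*)$, and similarly for its derivatives. Probability vectors are rows, and $e_m$ is the $m$-th unit column vector. Let $\F_k$ be generated by $(Y_j)_{j\leq k}$ and the whole sequence $(W_j)$.

\begin{assumption}\label{A1}
(a) $(X_k,Y_k,W_k)_{k\in\mathbb{Z}}$ is stationary and ergodic. (b) Given $\F_{k-1}$ and $(X_j)_{j<k}$, the regime $X_k$ has distribution $Q^*(X_{k-1},\cdot)$. Given also $X_k=i$, the density of $Y_k$ is $f$ with parameter $(\gamma^*,\theta_i^*)$. (c) The points $(\gamma^*,\theta_i^*)$ are distinct and interior, and $\min_{i,j}Q_{ij}^*>2\epsilon$.
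\end{assumption}

\begin{assumption}\label{A2}
(a) $f$ is positive and continuous in $(\gamma,\theta)$, and $\E\sup_{\gamma,\theta}|\log f_0(\gamma,\theta)|<\infty$. (b) $f$ is five times continuously differentiable on a union $N$ of balls centered at the points $(\gamma^*,\theta_i^*)$. The variables
\[
K_k:=\sup_N f_k\Big/\sum_i f_{ik}^*,\qquad \tilde H_k:=1+\max_{1\leq j\leq5}\sup_N|\nabla^j\log f_k|^{1/j}
\]
belong to $L^{q_K}$ and $L^{q_H}$, respectively, where $2/q_K+20/q_H\leq1$.
\end{assumption}

Put $H_k:=\sup_{j\geq0}\tilde H_{k-j}/(1+j)$. Then $H_k\in L^{q_H}$ and $K_k\geq1/M_0$. Moreover,
\begin{equation}\label{envelope}
H_{k-j}\leq(1+j)H_k,\qquad \E[K_k^2H_k^{20}]<\infty,
\end{equation}
the second by H\"older's inequality.

The prediction filter $\pi_k$ and the predictive density $p_k$ satisfy
\begin{equation}\label{filter}
p_k=\sum_x\pi_k(x)f_k(\gamma,\theta_x),\qquad \pi_k^+(x)=\pi_k(x)f_k(\gamma,\theta_x)/p_k,\qquad \pi_{k+1}=\pi_k^+P.
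\end{equation}
The log-likelihood $\ell_n(\vartheta)$ is $\sum_{k=1}^n\log p_k$ computed from $\pi_1=\xi P$, where $\xi$ is the stationary distribution of $P$. When $M_0=1$, we also allow any fixed $\xi$. The LRTS is
\[
LR_n:=2\Big\{\max_{\Theta_{M_0+1}}\ell_n-\max_{\Theta_{M_0}}\ell_n\Big\}.
\]

By Lemma \ref{L-filter} in the appendix, (\ref{filter}) has a unique solution indexed by all $k\in\mathbb{Z}$. From now on, $\pi_k(\vartheta)$ and $p_k(\vartheta)$ denote this stationary solution, and $(u_k^*,u_k^{*+},p_k^*)$ denotes $(\pi_k,\pi_k^+,p_k)$ at $\vartheta^*$. Bayes' rule and uniqueness give $u_k^*=\Pp(X_k=\cdot\,|\F_{k-1})$. Hence $p_k^*$ is the true conditional density, and
\begin{equation}\label{z}
z_k(\vartheta):=\log\{p_k(\vartheta)/p_k^*\}\quad\text{satisfies}\quad\E[e^{z_k(\vartheta)}|\F_{k-1}]=1.
\end{equation}

\section{Merging two regimes and non-identifiability under the null hypothesis}\label{S-merge}

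Fix $m\leq M_0$, and let $\bar m:=M_0+1$ and $J:=\{m,\bar m\}$. For $\vartheta\in\Theta_{M_0+1}$, let $(\alpha,1-\alpha)$ be the positive left eigenvector of the $2\times2$ block $P_{JJ}$, and put $c:=\alpha(1-\alpha)$. For a row vector $w$ of length $M_0+1$, let $w^\flat$ be the vector of length $M_0$ obtained by adding entry $\bar m$ to entry $m$, and let $w^\sharp:=(1-\alpha)w_m-\alpha w_{\bar m}$. The pair $(w^\flat,w^\sharp)$ determines $w$.

Write $P_i$ for the rows of $P$. Put $\bar P_m:=\alpha P_m+(1-\alpha)P_{\bar m}$ and $\bar P_i:=P_i$ for $i\notin J$. Define an $M_0\times M_0$ transition matrix $Q$, column vectors $a$ and $b$, and a scalar $\varrho$ by
\[
Q(i,\cdot):=\bar P_i^\flat,\qquad a_i:=\bar P_i^\sharp,\qquad b':=(P_m-P_{\bar m})^\flat,\qquad\varrho:=(P_m-P_{\bar m})^\sharp.
\]
Thus $a$ measures how the two regimes differ on entry, and $b$ how they differ on exit. We always have
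\begin{equation}\label{ab}
a_m=0,\qquad\textstyle\sum_jb_j=0,
\end{equation}
the first being the eigenvector equation. Subject to (\ref{ab}), $(\alpha,Q,a,b,\varrho)$ are smooth coordinates for positive transition matrices.

The eigenvalues of $P_{JJ}$ are $Q_{mm}$ and $\varrho$, the latter with right eigenvector $(1-\alpha,-\alpha)'$. The formula for the eigenvalues of a $2\times2$ matrix shows that their sum and difference are at least $2\epsilon$. Also $\alpha=\bar P_m(m)/Q_{mm}$. Therefore
\begin{equation}\label{range}
|\varrho|\leq Q_{mm}-2\epsilon,\qquad\epsilon\leq\alpha\leq1-\epsilon.
\end{equation}

Split the filter into $u_k:=\pi_k^\flat$ and the scalar $\zeta_k:=\pi_k^\sharp/u_k(m)$. Then $\alpha+\zeta_k\in[\epsilon,1-\epsilon]$ is the predicted probability of regime $m$ given $J$. Define $(u_k^+,\zeta_k^+)$ from $\pi_k^+$ in the same way. Put $g_k(i):=f_k(\gamma,\theta_i)$ for $i\notin J$, and
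\[
g_k(m):=(\alpha+\zeta_k)f_k(\gamma,\theta_m)+(1-\alpha-\zeta_k)f_k(\gamma,\theta_{\bar m}),\qquad Q_k:=Q+\zeta_k^+e_mb'.
\]
Because $\pi_k^+P=u_k^+\bar P+u_k^+(m)\zeta_k^+(P_m-P_{\bar m})$, recursion (\ref{filter}) becomes
\begin{gather}
p_k=\sum_iu_k(i)g_k(i),\qquad u_k^+(i)=u_k(i)g_k(i)/p_k,\qquad u_{k+1}=u_k^+Q_k,\label{merged}\\
\logit(\alpha+\zeta_k^+)=\logit(\alpha+\zeta_k)+d_k,\qquad\zeta_{k+1}=\frac{u_k^+a+\varrho u_k^+(m)\zeta_k^+}{u_{k+1}(m)},\label{zeta}
\end{gather}
where $d_k:=\log f_k(\gamma,\theta_m)-\log f_k(\gamma,\theta_{\bar m})$. Equation (\ref{merged}) is an $M_0$-regime filter with inputs $(g_k,Q_k)$, and the entries of $Q_k$ are at least $\epsilon$.

Define
\[
\Upsilon_m:=\{\vartheta\in\Theta_{M_0+1}:\gamma=\gamma^*,\ \theta_i=\theta_i^*\ (i\leq M_0),\ \theta_{\bar m}=\theta_m^*,\ Q=Q^*,\ ab'=0\}.
\]
On $\Upsilon_m$, we have $g_k(i)=f_{ik}^*$ and $Q_k=Q^*$. Indeed, either $b=0$, or $a=0$ and (\ref{zeta}) keeps $\zeta_k$ at zero. Likewise, the stationary distribution of $P$ merges to that of $Q^*$, and it has $\zeta=0$ when $a=0$. Consequently,
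\begin{equation}\label{null}
p_k(\vartheta)=p_k^*\quad\text{and}\quad\ell_n(\vartheta)=\ell_n(\vartheta^*)\qquad\text{for }\vartheta\in\Upsilon_m.
\end{equation}
When $M_0=1$, this holds for every $\xi$.

\begin{assumption}\label{A3}
If $p_0(\vartheta)=p_0^*$ almost surely, then, after relabeling the regimes, $\vartheta=\vartheta^*$ when $\vartheta\in\Theta_{M_0}$, and $\vartheta\in\bigcup_m\Upsilon_m$ when $\vartheta\in\Theta_{M_0+1}$.
\end{assumption}

\section{Quadratic expansion of the log-likelihood function}

We distinguish three cases. In the last two, $f$ is normal with variance $\sigma^2$ and with mean $\mu$ plus a function of the lags, the covariate, and the remaining parameters.
\begin{description}
\item[Case G (general).] No special structure of $f$ is used.
\item[Case He (heteroscedastic normal).] $\theta=(\mu,\beta',\sigma^2)'$.
\item[Case Ho (homoscedastic normal).] $M_0=1$, $\theta=(\mu,\beta')'$, and $\sigma^2$ is an element of $\gamma$.
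\end{description}
The homoscedastic model with $M_0\geq2$ belongs to Case G, because a change in the common variance affects every regime and so cannot offset the splitting of one.

\subsection{The local parameter}

Let $\lambda:=\theta_m-\theta_{\bar m}$, except that in Case He we add $(1-2\alpha)\lambda_\mu^2/3$ to its variance coordinate $\lambda_\sigma$. Let $(\bar\gamma,\bar\theta):=(\gamma,\alpha\theta_m+(1-\alpha)\theta_{\bar m})$, except that in Cases He and Ho we add $c\lambda_\mu^2$ to its variance coordinate. Let $\eta$ be the $M_0$-regime parameter made of $\bar\gamma$, $\bar\theta$ in position $m$, the $\theta_i$ with $i\notin J$, and $Q$. Then $(\eta,\lambda,a,b,\alpha,\varrho)$ are smooth coordinates for $\vartheta$.

Define $t(\vartheta):=(t_\eta,t_\lambda)$ by
\[
t_\eta:=\eta-\vartheta^*,\qquad t_\lambda=(T_{ab},T_{a\lambda},T_{\lambda b},T):=(ab',\ a\lambda',\ c\lambda b',\ c\lambda\lambda'),
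\]
with the following changes in the normal cases:
\begin{itemize}
\item In Cases He and Ho, $T_{\mu\mu}:=c\varrho\lambda_\mu^2$.
\item In Case He, $T_{\sigma\sigma}:=c\{\lambda_\sigma^2-\tfrac29(1-c)\lambda_\mu^4\}$.
\item In Case Ho, we append $t_3:=c(1-2\alpha)\lambda_\mu^3$ and $t_4:=c(1-6c)\lambda_\mu^4$ to $t_\lambda$. In the other cases, terms involving $t_3$ and $t_4$ are omitted.
\end{itemize}
The function $t$ is Lipschitz and vanishes on $\Upsilon_m$. Write $\Delta\eta_i$ and $\Delta Q$ for the $(\gamma,\theta_i)$ part and the $Q$ part of $t_\eta$. We regard $t$ as a vector in the Euclidean space defined by the following restrictions: $T$ is symmetric; row $m$ of $T_{ab}$ and of $T_{a\lambda}$ is zero; and the rows of $\Delta Q$, $T_{ab}$, and $T_{\lambda b}$ sum to zero.

\subsection{The generalized score}

Let $v_k:=\nabla_\theta\log f_{mk}^*$ and $\omega_k:=u_k^{*+}(m)/u_{k+1}^*(m)$, so that $\omega_k\leq1/Q_{mm}^*$. For $|\varrho|\leq Q_{mm}^*-\epsilon$, we have $|\varrho|\omega_k\leq1-\epsilon$. Let $A_k$ and $V_k$ be the stationary solutions of
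\begin{equation}\label{AV}
A_{k+1}=(u_k^{*+})'/u_{k+1}^*(m)+\varrho\omega_kA_k,\qquad V_{k+1}=\omega_k(v_k+\varrho V_k).
\end{equation}
Put $S_k:=\frac12\{\nabla_{\theta\theta'}f_{mk}^*/f_{mk}^*+\varrho(V_kv_k'+v_kV_k')\}$, except that in Cases He and Ho its $(\mu,\mu)$ entry is $V_{k\mu}v_{k\mu}$. The linear parts of the perturbations of $\log g_k$ and $Q_k$ will turn out to be
\begin{align*}
\dot\phi_k(i)&:=\Delta\eta_i'\nabla\log f_{ik}^*+\mathbb{I}\{i=m\}\Big[A_k'T_{a\lambda}v_k+\tr(TS_k)+\frac{t_3\nabla_\mu^3f_{mk}^*}{6f_{mk}^*}+\frac{t_4\nabla_\mu^4f_{mk}^*}{24f_{mk}^*}\Big],\\
\dot Q_k&:=\Delta Q+e_m\{A_k'T_{ab}+(v_k+\varrho V_k)'T_{\lambda b}\}.
\end{align*}
We pass them through the linearized null filter. With $B_k(j,i):=u_k^{*+}(i)Q_{ij}^*/u_{k+1}^*(j)$, let $\dot\Delta_k$ be the stationary solution, modulo constant vectors, of
\begin{equation}\label{linear}
\dot\Delta_{k+1}(j)=\sum_iB_k(j,i)\{\dot\Delta_k(i)+\dot\phi_k(i)+\dot Q_k(i,j)/Q_{ij}^*\}.
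\end{equation}
This recursion is a contraction by Lemma \ref{L-filter}. All these quantities are linear in $t$, so we may define the generalized score $s_k^m(\varrho)$ by
\begin{equation}\label{score}
t's_k^m(\varrho):=(u_k^{*+}-u_k^*)\dot\Delta_k+u_k^{*+}\dot\phi_k.
\end{equation}
Its $\eta$ block $s_{\eta k}$ is the score of the $M_0$-regime model and depends on neither $m$ nor $\varrho$. Let $\nu_n^m(\varrho):=n^{-1/2}\sum_{k=1}^ns_k^m(\varrho)$ and $\I_\varrho^m:=\E[s_0^m(\varrho)s_0^m(\varrho)']$.

The first proposition is a pathwise bound at a single date, and the second sums it. In both, $t$ and $\varrho$ are evaluated at $\vartheta$.

\begin{proposition}\label{P-point}
Under Assumptions \ref{A1} and \ref{A2}, there is a constant $C$ such that, for all $k$ and all $\vartheta$ in a neighborhood of $\Upsilon_m$,
\[
|z_k(\vartheta)|\leq C|t|H_k^5,\qquad|z_k(\vartheta)-t's_k^m(\varrho)|\leq C|t|^{5/4}H_k^{10}.
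\]
\end{proposition}

\begin{proposition}\label{P-quad}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\varepsilon_n\to0$, and put $h:=\sqrt n\,t$. Uniformly over $\mathcal{N}_n^m:=\{\vartheta\in\Theta_{M_0+1}:\operatorname{dist}(\vartheta,\Upsilon_m)\leq\varepsilon_n\}$,
\[
\ell_n(\vartheta)-\ell_n(\vartheta^*)=\sum_{k=1}^nz_k(\vartheta)+o_p(1)=h'\nu_n^m(\varrho)-\tfrac12h'\I_\varrho^mh+o_p(1+|h|^2).
\]
\end{proposition}

\section{Asymptotic null distribution}

Let $\Theta_\varrho^m:=\{\varrho:|\varrho|\leq Q_{mm}^*-2\epsilon\}$.

\begin{assumption}\label{A4}
$\I_\varrho^m$ is nonsingular for all $m$ and all $\varrho\in\Theta_\varrho^m$.
\end{assumption}

Let $\tilde s_k^m(\varrho)$ be the residual from the $L^2$ projection of the $\lambda$ block of $s_k^m(\varrho)$ on $s_{\eta k}$, and let $\tilde\I_\varrho^m$ be its variance. Let $G^m(\varrho)$ be a continuous centered Gaussian process, indexed by $(m,\varrho)$, with the covariances of $\tilde s_0^m(\varrho)$.

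Two cones of values of $t_\lambda$ appear in the limit.
\begin{itemize}
\item $\Lambda_\varrho^2$ is the set of $(ab',a\lambda',\lambda b',\lambda\lambda')$ with $\lambda$ arbitrary and $(a,b)$ subject only to (\ref{ab}). In the normal cases, the entry $\lambda_\mu^2$ is multiplied by $\varrho$, and $t_3=t_4=0$.
\item $\Lambda^1$ is $\{0\}$ in Case G. In the normal cases, it is the set on which $T_{\sigma\sigma}\leq0$ (Case He) or $t_4\leq0$ (Case Ho), the entry $t_3$ and all matrix entries with an index $\mu$ are free, and every other entry is zero.
\end{itemize}
Put $\mathcal{C}_m:=(\{0\}\times\Lambda^1)\cup\{(\varrho,t_\lambda):\varrho\in\Theta_\varrho^m,\ t_\lambda\in\Lambda_\varrho^2\}$.

\begin{proposition}\label{P-main}
Under Assumptions \ref{A1}--\ref{A4}, for every $M_0\geq1$ and in each of Cases G, He, and Ho,
\begin{equation}\label{limit}
LR_n\overset{d}{\rightarrow}\max_{1\leq m\leq M_0}\ \sup_{(\varrho,t_\lambda)\in\mathcal{C}_m}\big\{2t_\lambda'G^m(\varrho)-t_\lambda'\tilde\I_\varrho^mt_\lambda\big\}.
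\end{equation}
\end{proposition}

\subsection{Testing homogeneity}

When $M_0=1$, we have $a=b=0$, $\varrho=P_{11}+P_{22}-1$, and $\Theta_\varrho^1=[-1+2\epsilon,1-2\epsilon]$. Also $V_k=\sum_{j\geq1}\varrho^{j-1}v_{k-j}$ and $t's_k^1(\varrho)=\dot\phi_k(1)$. Up to positive rescalings of coordinates, the score is the stationary version of that of KS, and the cones are theirs. (Our $\lambda_\sigma$ is twice theirs.) The supremum of $2t'G-t'\tilde\I t$ over a cone equals $\tilde t'\tilde\I\tilde t$, where $\tilde t$ is a projection of $\tilde\I^{-1}G$ on the closed cone in the $\tilde\I$-norm. Hence (\ref{limit}) in Cases G, He, and Ho is the conclusion of their Propositions 8, 10, and 12, respectively.

Their hypotheses imply ours. Assumptions \ref{A1} and \ref{A2}(a) follow from their Assumptions 1, 2, and 5(a)(b), with $\epsilon<1/2$. Their Assumption 4 gives Assumption \ref{A2}(b) with $q_K=q_g$ and $q_H=12q_0$, because their exponents satisfy $1/q_g+1/q_0<1/3$. Assumption \ref{A4} is the nonsingularity condition in their Assumption 6, 7, or 8. Assumption \ref{A3} is their Assumption 5(c)(d) in the form in which they use it.\footnote{Their 5(d) is stated for finite pasts. Suppose that $p_k(\vartheta)=p_k^*$ almost surely. Draw a regime at date $k$ from $\pi_k(\vartheta)$ given $\F_{k-1}$, and run the model $\vartheta$ from then on. The observations keep their true law, and the next regime has conditional law $\pi_{k+1}(\vartheta)$. This is a stationary version of the model $\vartheta$ whose finite-past conditional densities are the true ones, so 5(d) applies.}

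\subsection{Testing $M_0$ against $M_0+1$ regimes for $M_0\geq2$}

KS (Sections 7 and 11.2.5) treat the differences between the two split regimes on entry and on exit as simultaneously unidentified. However, the null distribution requires $a=0$ or $b=0$ \citep[see also][Theorem 1]{wn}. The products $ab'$, $a\lambda'$, and $\lambda b'$ therefore carry information, and they are missing from the limits in KS. The next proposition shows that the omission changes the distribution. It also shows that our assumptions can be met for every $M_0$.

\begin{proposition}\label{P-example}
Let $f(y;\theta)=\theta e^{-\theta y}$ for $y>0$, let $\Theta_\theta\subset(0,\infty)$ be a compact interval, and let Assumption \ref{A1} hold. (a) Assumptions \ref{A2}--\ref{A4} hold in Case G. (b) If $M_0\geq3$, the hypotheses of Proposition 14 of KS hold, but its conclusion fails for every choice of initial distributions.
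\end{proposition}

In (b), their identification condition is read as they describe it: the regimes are ordered, and their $\Upsilon^*$ is the set of parameters that generate the true law.

\section{Asymptotic distribution under local alternatives}

Let $\vartheta_n$ approach $\Upsilon_l$ for some $l$, with $\sqrt n\,t(\vartheta_n)\to\bar h=(\bar h_\eta,\bar h_\lambda)$ and $\varrho(\vartheta_n)\to\bar\varrho$. In the normal cases, this includes sequences with $\lambda_\mu$ of order $n^{-1/8}$. Under the alternative, $\F_0$ keeps its null law, and $Y_1,\ldots,Y_n$ follow the model $\vartheta_n$ with $X_1$ drawn from $\pi_1(\vartheta_n)$. When $M_0=1$, we may instead fix $X_0$.

\begin{proposition}\label{P-local}
Let Assumptions \ref{A1}--\ref{A4} hold for the null model. Under these alternatives, (\ref{limit}) holds with $G^m(\varrho)$ replaced by $G^m(\varrho)+\E[\tilde s_0^m(\varrho)\tilde s_0^l(\bar\varrho)']\bar h_\lambda$.
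\end{proposition}

For $M_0=1$, Propositions 18--20 of KS use the shift $\tilde\I_\varrho^1\bar h_\lambda$. The two shifts agree at $\varrho=\bar\varrho$. At other values of $\varrho$, the cross-covariance is required.

\section{Appendix}

Constants in $O(\cdot)$ are nonrandom and uniform in $k$ and in $\vartheta$ near $\Upsilon_m$. We write $\delta:=|t|^{1/4}$ and drop the superscript $m$ when it is fixed. If $0\leq\rho<1$ and $x_k$ grows at most polynomially as $k\to-\infty$, iteration and (\ref{envelope}) show that
\begin{equation}\label{iterate}
|x_{k+1}|\leq\rho|x_k|+rH_k^j\ \text{ for all }k\quad\Longrightarrow\quad x_k=O(rH_k^j).
\end{equation}

We use four standard results.
\begin{enumerate}
\item[(i)] Averages of a stationary ergodic sequence of continuous random functions on a compact set converge uniformly to their mean if the supremum norm is integrable \citep{rao}.
\item[(ii)] Stationary ergodic square integrable martingale differences obey the central limit theorem \citep{billingsley}.
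\item[(iii)] If $Z_n\Rightarrow Z$, and $F_n(x_n)\to F(x)$ whenever $x_n\to x$, then $F_n(Z_n)\Rightarrow F(Z)$ \citep[Theorem 1.11.1]{vw}.
\item[(iv)] Suppose that $Z_n$ and a log-likelihood ratio converge jointly to a Gaussian pair $(Z,L)$ with $\E e^L=1$. Then the alternatives are contiguous, and under them $Z_n\Rightarrow Z+\operatorname{cov}(Z,L)$ \citep[Section 3.10]{vw}.
\end{enumerate}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{P-point}]
Put $r:=|a|+|\lambda|$ and $r_\varrho:=|a|+|\varrho||\lambda|$. Lemma \ref{L-mix}(a) gives
\begin{equation}\label{sizes}
|\lambda|=O(\delta),\qquad r|b|+r_\varrho|\lambda|=O(|t|).
\end{equation}
Hence $d_k=O(|\lambda|H_k)$ and $d_k=\lambda'v_k+O(\delta|\lambda|H_k^2)$.

Let $\bar f_k:=\alpha f_k(\gamma,\theta_m)+(1-\alpha)f_k(\gamma,\theta_{\bar m})$. By (\ref{zeta}), $\zeta_k^+$ is a function $\zeta^+(\zeta_k,d_k)$ with bounded first and second derivatives, and $\zeta^+(\zeta,0)=\zeta$. As a function of $(\zeta,d)$, the quantity $\log\{g_k(m)/\bar f_k\}$ vanishes at $d=0$ and has $d$-derivative $\zeta^+(\zeta,d)-\zeta^+(0,d)=\zeta+O(|\zeta d|)$. Therefore $\zeta_k^+=\zeta_k+O(|d_k|)$, and
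\begin{equation}\label{taylor}
\zeta_k^+=\zeta_k+cd_k+O(|\zeta_kd_k|+d_k^2),\qquad\log\{g_k(m)/\bar f_k\}=\zeta_kd_k+O(|\zeta_k|d_k^2).
\end{equation}

\emph{Step 1: orders of magnitude.} Compare (\ref{filter}) with the filter obtained by replacing $\theta_{\bar m}$ with $\theta_m$ and $a$ with $0$. Only the transition probabilities from $i\notin J$ into $J$ change. They become $\alpha Q_{im}$ and $(1-\alpha)Q_{im}$, which are at least $\epsilon^2$. The new filter has $\zeta\equiv0$ by (\ref{zeta}). Lemma \ref{L-filter}(a) and (\ref{iterate}) thus give $\zeta_k=O(rH_k)$, and then the same bound for $\zeta_k^+$. Substitution into the second equation of (\ref{zeta}) improves the first bound, so that
\begin{equation}\label{apriori}
\zeta_k=O(r_\varrho H_k),\qquad\zeta_k^+=O(rH_k).
\end{equation}

Now compare (\ref{merged}) with the true filter, in the notation of Lemma \ref{L-filter}. By (\ref{sizes})--(\ref{apriori}) and Lemma \ref{L-mix}(b), $\phi_k=O(|t|H_k^5)$ and $Q_k-Q^*=O(|t|H_k)$. Lemma \ref{L-filter}(a) and (\ref{iterate}) give
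\begin{equation}\label{first}
\tau_k+|z_k|+|u_k-u_k^*|+|u_k^+-u_k^{*+}|=O(|t|H_k^5).
\end{equation}
This proves the first assertion.

\emph{Step 2: the scalar recursion.} By (\ref{taylor}) and (\ref{apriori}), $\zeta_k^+=\zeta_k+c\lambda'v_k+O(\delta rH_k^2)$. Insert this and (\ref{first}) into (\ref{zeta}). Since $|\varrho|r\leq r_\varrho$, we obtain
\[
\zeta_{k+1}=u_k^{*+}a/u_{k+1}^*(m)+\varrho\omega_k(\zeta_k+c\lambda'v_k)+O(\delta r_\varrho H_k^6).
\]
By (\ref{AV}), $a'A_k+c\varrho\lambda'V_k$ solves this recursion without the error term. Near $\Upsilon_m$, (\ref{range}) gives $|\varrho|\omega_k\leq1-\epsilon$. Hence (\ref{iterate}) yields
\begin{equation}\label{zetalin}
\begin{aligned}
\zeta_k&=a'A_k+c\varrho\lambda'V_k+O(\delta r_\varrho H_k^6),\\
\zeta_k^+&=a'A_k+c\lambda'(v_k+\varrho V_k)+O(\delta rH_k^6).
\end{aligned}
\end{equation}

\emph{Step 3: the merged filter.} Multiply the two lines of (\ref{zetalin}) by $d_k$ and $b'$, respectively, and use (\ref{sizes}). This gives
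\[
\zeta_kd_k=A_k'T_{a\lambda}v_k+c\varrho(\lambda'V_k)(\lambda'v_k)+O(\delta|t|H_k^7),\qquad Q_k-Q^*=\dot Q_k+O(\delta|t|H_k^6).
\]
The term $c\varrho(\lambda'V_k)(\lambda'v_k)$ is the part of $\tr(TS_k)$ that involves $V_k$, apart from an error $O(|\varrho|\lambda_\mu^4H_k^2)=O(\delta|t|H_k^2)$ in Case He. Use (\ref{taylor}) and Lemma \ref{L-mix}(b) for $\phi_k(m)$, and a first-order Taylor expansion for the other $\phi_k(i)$ and for $\chi_k$. We find
\[
\phi_k=\dot\phi_k+O(\delta|t|H_k^7),\qquad\chi_k(i,j)=\dot Q_k(i,j)/Q_{ij}^*+O(\delta|t|H_k^6).
\]
Also $\tau_k^2=O(\delta|t|H_k^{10})$ by (\ref{first}). Subtracting (\ref{linear}) from the first expansion in Lemma \ref{L-filter}(b) and applying (\ref{iterate}) gives $\|\Delta_k-\dot\Delta_k\|=O(\delta|t|H_k^{10})$. The second expansion in Lemma \ref{L-filter}(b) and (\ref{score}) complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-quad}]
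Let $D_n(\vartheta):=\ell_n(\vartheta)-\sum_{k=1}^n\log p_k(\vartheta)$. By Lemma \ref{L-filter}(c), this is a partial sum of continuous functions whose supremum norms decay geometrically. Hence $(D_n)$ is uniformly bounded and almost surely equicontinuous. By (\ref{null}), $D_n=D_n(\vartheta^*)$ on $\Upsilon_m$. The first equality follows.

For the second, put $R_k:=e^{z_k}-1-t's_k(\varrho)$. It is a martingale difference by (\ref{z}) and Lemma \ref{L-score}. We have $e^{z_k}\leq K_k/\epsilon$. Proposition \ref{P-point} and Taylor's formula for $e^z$, to the first and second orders, therefore give
\begin{equation}\label{R}
R_k=O(\delta|t|K_kH_k^{10}),\qquad z_k=t's_k-\tfrac12(t's_k)^2+R_k+O(\delta|t|^2K_kH_k^{15}).
\end{equation}
Since $\delta\to0$ uniformly on $\mathcal{N}_n$, summation, (\ref{envelope}), and Lemma \ref{L-score} give, uniformly,
\[
\sum_{k=1}^nz_k=h'\nu_n(\varrho)-\tfrac12h'\I_\varrho h+\sum_{k=1}^nR_k+o_p(|h|^2).
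\]

We bound $\sum_kR_k$ on a grid. For all real $x$, we have $e^{x-x^2}\leq1+x+x^2$: the left side is at most $1+x$ for $x\geq-1/2$, and at most $3/4$ otherwise. For square integrable martingale differences $x_k$, successive conditioning then shows that
\begin{equation}\label{super}
\E\exp\sum_{k=1}^n\big\{x_k-x_k^2-\E[x_k^2|\F_{k-1}]\big\}\leq1.
\end{equation}
Take an $n^{-2}$-net in $\mathcal{N}_n$ with at most $n^B$ points, where $B$ is a constant. If $t=0$, then $R_k=0$. At any other point of the net, let $x_k:=\pm R_k/(\delta|h|)$. By (\ref{R}), the sum of $x_k^2+\E[x_k^2|\F_{k-1}]$ is at most
\[
U_n:=\frac Cn\sum_{k=1}^n\big\{K_k^2H_k^{20}+\E[K_k^2H_k^{20}|\F_{k-1}]\big\}=O_p(1),
\]
which does not depend on the point. By (\ref{super}), $\Pp\{\sum_kx_k>U_n+(B+1)\log n\}\leq n^{-B-1}$. The union bound gives, uniformly on the net,
\[
\Big|\sum_{k=1}^nR_k\Big|\leq\delta|h|\,O_p(\log n)=n^{-1/8}|h|^{5/4}O_p(\log n)=o_p(1+|h|^2).
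\]

This proves the expansion on the net. Moving any $\vartheta\in\mathcal{N}_n$ to the nearest point of the net changes $z_k$ by $O(n^{-2}H_k)$, by Lemma \ref{L-filter}(a) and (\ref{iterate}). It changes $h$ by $O(n^{-3/2})$ and $\varrho$ by $O(n^{-2})$. By Lemma \ref{L-score}, both sides of the expansion change by $o_p(1+|h|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-main}]
\emph{Step 1: localization.} We have $|\log p_k(\vartheta)|\leq\sup|\log f_k|$, and $D_n$ is bounded. By (i), $n^{-1}\ell_n$ converges uniformly, in either model, to the continuous function $\E\log p_0(\vartheta)$. By (\ref{z}) and Jensen's inequality, this function is maximized exactly where $p_0(\vartheta)=p_0^*$ almost surely. Assumption \ref{A3} shows that the two maximum likelihood estimators approach $\bigcup_m\Upsilon_m$ and $\vartheta^*$, respectively, after relabeling. Relabeling leaves $\ell_n$ unchanged under the stationary initial distribution, and it is unnecessary when $M_0=1$.

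Near $\vartheta^*$, the null model is the submodel $a=b=0$, $\lambda=0$, $\varrho=0$, $\alpha=1/2$, on which $t_\lambda=0$. Choose $\varepsilon_n\to0$ so slowly that $n^{1/8}\varepsilon_n\to\infty$ and both estimators lie in $\bigcup_m\mathcal{N}_n^m$ with probability tending to one. Put
\[
\mathcal{H}_n^m:=\{(\varrho(\vartheta),\sqrt n\,t(\vartheta)):\vartheta\in\mathcal{N}_n^m\}.
\]
By (\ref{range}), Assumption \ref{A4}, and continuity, $\I_\varrho^m$ is uniformly positive definite on $\mathcal{N}_n^m$ for large $n$. The log-likelihood ratio and the quadratic form in Proposition \ref{P-quad} both vanish on $\Upsilon_m$, and both can be nonnegative only where $h=O_p(1)$. Their suprema thus differ by $o_p(1)$. The same holds on the null submodel. Writing $\nu_{\eta n}$ and $\I_\eta$ for the $\eta$ blocks, we obtain
\begin{equation}\label{rep}
LR_n=\max_m\sup_{(\varrho,h)\in\mathcal{H}_n^m}\{2h'\nu_n^m(\varrho)-h'\I_\varrho^mh\}-\nu_{\eta n}'\I_\eta^{-1}\nu_{\eta n}+o_p(1).
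\end{equation}

\emph{Step 2: limit points of $\mathcal{H}_n^m$.} Let $\mathcal{H}^m$ be the closure of $\{(\varrho,h_\eta,h_\lambda):(\varrho,h_\lambda)\in\mathcal{C}_m\}$. We show that it contains every subsequential limit $(\varrho,h)$ of points of $\mathcal{H}_n^m$. By (\ref{range}), $\varrho\in\Theta_\varrho^m$.

Suppose first that we are in Case G, or that $n^{1/4}\lambda_\mu$ is bounded. Then $\sqrt n\,t_\lambda$ is within $o(1)$ of the element of $\Lambda_\varrho^2$ generated by $n^{1/4}(a/\sqrt c,\sqrt c\,b,\sqrt c\,\lambda)$, and the claim follows.

Otherwise, $n^{1/4}|\lambda_\mu|\to\infty$ along a subsequence. Since $\sqrt n\,T_{\mu\mu}$ is bounded, the limit $\varrho$ is zero. If $w$ is any coordinate of $(a,b,\lambda)$ other than $\lambda_\mu$, then $\sqrt n\,w\lambda_\mu$ is bounded, so $n^{1/4}w\to0$. All products of two such coordinates vanish in the limit. In Case He, the limit of $\sqrt n\,T_{\sigma\sigma}$ is therefore nonpositive. In Case Ho, so is that of $\sqrt n\,t_4$, by (\ref{t34}) below. Thus $h_\lambda\in\Lambda^1$.

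\emph{Step 3: every point of $\mathcal{H}^m$ is a limit.} It suffices to treat a dense subset. Let $|\varrho|<Q_{mm}^*-2\epsilon$. At the point of $\Upsilon_m$ with this $\varrho$, $\alpha=1/2$, and $a=b=0$, the transition probabilities have the form $Q_{ij}^*$, $Q_{im}^*/2$, or $(Q_{mm}^*\pm\varrho)/2$. All exceed $\epsilon$, so all nearby values of the coordinates are admissible.

Take $\eta=\vartheta^*+h_\eta/\sqrt n$. A point of $\Lambda_\varrho^2$ is reached by taking $(a,b,\lambda)$ proportional to $n^{-1/4}$. For a point of $\Lambda^1$ with $T_{\sigma\sigma}<0$ or $t_4<0$, take $\lambda_\mu$ to be the positive multiple of $n^{-1/8}$ that matches this entry in the limit. Then match the free entries by taking $\varrho$ proportional to $n^{-1/4}$, the other coordinates of $(a,b,\lambda)$ proportional to $n^{-3/8}$, and, in Case Ho, $1-2\alpha$ proportional to $n^{-1/8}$. These sequences eventually lie in $\mathcal{N}_n^m$.

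\emph{Step 4: conclusion.} Replace the $\nu_n^m$ in (\ref{rep}) by any uniformly convergent sequences of continuous functions. The suprema may then be restricted to a fixed bounded set of $h$. By Steps 2 and 3, they converge to the corresponding suprema over $\mathcal{H}^m$. Lemma \ref{L-score} and (iii) therefore give the limit of (\ref{rep}). Maximizing over the free coordinate $h_\eta$ cancels the subtracted term and leaves (\ref{limit}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P-example}]
(a) The derivatives of $\log f_k$ are $O(1+Y_k)$, and $K_k=O(e^{rY_k})$ if the balls in $N$ have radius $r$. Taking $r$ small gives Assumption \ref{A2}, and also Assumptions 2 and 4 of KS.

The functions $\nabla^jf(\cdot;\theta)$, for $j\leq2$ and distinct $\theta$, are linearly independent. A combination of them with $\F_{k-1}$-measurable coefficients therefore vanishes at $Y_k$ almost surely only if its coefficients vanish. Comparing coefficients in this way shows that, for a constant $\zeta$ and for $a_m=0$ and $\varrho<Q_{mm}^*$,
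\begin{equation}\label{constant}
\zeta u_{k+1}^*(m)=u_k^{*+}a+\varrho\zeta u_k^{*+}(m)\quad\Longrightarrow\quad\zeta=0\text{ and }a=0.
\end{equation}
Indeed, $\zeta Q_{im}^*=a_i+\varrho\zeta\mathbb{I}\{i=m\}$ for each $i$, and $i=m$ gives $\zeta=0$.

To verify Assumption \ref{A3}, suppose that $p_k(\vartheta)=p_k^*$. Comparing coefficients shows that the $\theta_x$ take exactly the true values and that, after relabeling, $u_k=u_k^*$. For $\vartheta\in\Theta_{M_0}$, it follows that $u_k^{*+}(P-Q^*)=0$, so $P=Q^*$. For $\vartheta\in\Theta_{M_0+1}$, we have $d_k=0$. Then $Q_k$ is $\F_{k-1}$-measurable, and the same argument gives $Q+\zeta_ke_mb'=Q^*$. If $b=0$, we are done. Otherwise $\zeta_k$ is constant. Moreover, $Q_{mm}^*=Q_k(m,m)$ is an average of the row sums of $P_{JJ}$, and the smaller eigenvalue $\varrho$ lies below both diagonal entries of $P_{JJ}$. Hence (\ref{zeta}) and (\ref{constant}) give $\zeta_k=0$, $a=0$, and $Q=Q^*$.

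To verify Assumption \ref{A4}, suppose that $t's_k(\varrho)=0$, and normalize $\dot\Delta_k$ by $u_k^*\dot\Delta_k=0$. Then
\[
\sum_iu_k^*(i)f_{ik}^*\{\dot\Delta_k(i)+\dot\phi_k(i)\}=0.
\]
Comparing coefficients gives $T=0$, $\dot\Delta_k=0$, $\Delta\eta_i=0$ for $i\neq m$, and $\Delta\eta_m+A_k'T_{a\lambda}=0$. By (\ref{linear}), $u_k^{*+}\dot Q_k$ is then a multiple of $u_{k+1}^*$, and it is zero because its entries sum to zero. Comparing coefficients again gives $T_{\lambda b}=0$ and $\Delta Q+e_mA_k'T_{ab}=0$. Thus $A_k'a$ is constant for each column $a$ of $T_{a\lambda}$ or $T_{ab}$. By (\ref{AV}) and (\ref{constant}), these columns vanish, and so $t=0$.

(b) Assumption 9 of KS follows from Assumption \ref{A3}. Their score for splitting regime $m$ is a scalar. After multiplication by $p_k^*$, its stationary version is $\frac12u_k^*(m)\nabla^2f_{mk}^*$ plus an $\F_{k-1}$-measurable multiple of $\nabla f_{mk}^*$. The vector $p_k^*s_{\eta k}$ contains no second derivatives, and $\I_\eta$ is nonsingular by (a). Comparing coefficients therefore gives their nonsingularity condition, Assumption 10, which is uniform by continuity.

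Their limit is $L:=\max_m\sup_\varrho\max\{Z^m(\varrho),0\}^2$, where each $Z^m$ is a centered Gaussian process with unit variance and $\varrho$ stays in a compact subinterval of $(-1,1)$. Their score is a power series in $\varrho$ with $L^2$-bounded coefficients, so $Z^m$ is smooth. For such a process, Rice's bound \citep{davies} states that
\[
\Pp\{\sup Z^m>z\}\leq\Pp\{N(0,1)>z\}+\frac{e^{-z^2/2}}{2\pi}\int\{\operatorname{var}(\partial_\varrho Z^m)\}^{1/2}d\varrho.
\]
Hence $\Pp(L\geq x)=O(e^{-x/2})$.

On the other hand, fix $a\neq0$, replace $(a,b,\lambda)$ by $(a/r,rb,r\lambda)$, and let $r\to0$. This shows that the closure of $\Lambda_0^2$ contains the linear space $\{(ab',a\lambda',0,0)\}$, whose dimension is $M_0$. The limit (\ref{limit}) is therefore at least a $\chi^2_{M_0}$ variable. Any initial distribution gives $\pi_1$ entries in $[\epsilon,1]$, so a change of initial distributions moves $LR_n$ by at most $C_0:=4\log(1/\epsilon)$. If $LR_n$ converged to $L$ for some choice, we would have $\Pp(\chi^2_{M_0}>x+C_0)=O(e^{-x/2})$. This is false for $M_0\geq3$.
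\end{proof}

\begin{proof}[Proof of Proposition \ref{P-local}]
By Proposition \ref{P-quad}, the log-likelihood ratio of the alternative to the null is $\bar h'\nu_n^l(\bar\varrho)-\frac12\bar h'\I_{\bar\varrho}^l\bar h+o_p(1)$. By Lemma \ref{L-score} and (iv), (\ref{rep}) remains valid, and the limit of $\nu_n^m(\varrho)$ is shifted by $\E[s_0^m(\varrho)s_0^l(\bar\varrho)']\bar h$. Repeat Step 4 of the proof of Proposition \ref{P-main}. The stated shift results because $\tilde s_0^m(\varrho)$ is orthogonal to $s_{\eta0}$.
\end{proof}

\subsection{Auxiliary results}

For a vector $x$, let $\|x\|:=\max_ix_i-\min_ix_i$. In the first lemma, $|\cdot|$ is the largest absolute entry.

\begin{lemma}\label{L-filter}
Let $u_k$ and $u_k^*$ be any two solutions of (\ref{merged}) on a finite state space, with positive inputs $(g_k,Q_k)$ and $(g_k^*,Q^*)$ whose transition probabilities are at least $\epsilon^2$. Put $\Delta_k:=\log(u_k/u_k^*)$, $\phi_k:=\log(g_k/g_k^*)$, and $\chi_k:=\log(Q_k/Q^*)$, entrywise, with $\Delta_k$ and $\phi_k$ as columns. Put $z_k:=\log(p_k/p_k^*)$ and $\tau_k:=\|\Delta_k\|+|\phi_k|+|\chi_k|$, and define $B_k$ as in (\ref{linear}).

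(a) $\|B_kx\|\leq(1-\epsilon^2)\|x\|$ and $\|\Delta_{k+1}\|\leq(1-\epsilon^2)\|\Delta_k\|+2|\phi_k|+2|\chi_k|$. Each of $z_k$, $u_k-u_k^*$, and $u_k^+-u_k^{*+}$ is $O(\tau_k)$.

(b) With the first equality taken modulo constant vectors,
\begin{align*}
\Delta_{k+1}(j)&=\sum_iB_k(j,i)\{\Delta_k(i)+\phi_k(i)+\chi_k(i,j)\}+O(\tau_k^2),\\
z_k&=(u_k^{*+}-u_k^*)\Delta_k+u_k^{*+}\phi_k+O(\tau_k^2).
\end{align*}

(c) Recursion (\ref{filter}) has a unique solution indexed by $\mathbb{Z}$. It is stationary and continuous in $\vartheta$, and $\pi_k$ is $\F_{k-1}$-measurable. Starting instead from $\pi_1=\xi P$ changes $\log p_k$ by $O((1-\epsilon^2)^k)$, uniformly over $\Theta_M$.
\end{lemma}

\begin{proof}
Dividing one recursion by the other gives
\begin{align*}
\Delta_{k+1}(j)+z_k&=\log\sum_iB_k(j,i)e^{\Delta_k(i)+\phi_k(i)+\chi_k(i,j)},\\
z_k&=\log\sum_iu_k^{*+}(i)e^{\Delta_k(i)+\phi_k(i)}-\log\sum_iu_k^*(i)e^{\Delta_k(i)},
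\end{align*}
where the last logarithm is zero. For a probability vector $w$, the function $\log\sum_iw_ie^{x_i}$ has a bounded Hessian and so equals $wx+O(\|x\|^2)$. This proves (b).

For (a), deleting $\chi_k$ changes the first right-hand side by at most $|\chi_k|$. The Jacobian of $x\mapsto(\log\sum_iB_k(j,i)e^{x_i})_j$ is the stochastic matrix with entries $w_iQ_{ij}^*/(wQ^*)_j\geq\epsilon^2w_i$, where $w$ is the probability vector proportional to $u_k^{*+}(i)e^{x_i}$. Its rows share the common part $\epsilon^2w$, so it contracts $\|\cdot\|$ by the factor $1-\epsilon^2$. At $x=0$ it equals $B_k$. Integrating it from $0$ to $\Delta_k+\phi_k$ gives the bound on $\|\Delta_{k+1}\|$. Finally, $|\Delta_k|\leq\|\Delta_k\|$ because both filters sum to one. Hence $|z_k|\leq\tau_k$, and $\log(u_k^+/u_k^{*+})=\Delta_k+\phi_k-z_k=O(\tau_k)$.

For (c), every solution has entries at least $\epsilon$ after one step. By (a), two solutions with the same inputs then merge at a uniform geometric rate. The solutions started from the uniform distribution at date $-j$ therefore converge as $j\to\infty$, uniformly in $\vartheta$. All the assertions follow.
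\end{proof}

The next lemma is the only place where a fourth-order expansion is needed.

\begin{lemma}\label{L-mix}
Near $\Upsilon_m$, the following hold. (a) $|\lambda|^4+|\varrho||\lambda|^2=O(|t|)$. Each product $\lambda_i\lambda_j$ is $O(|t|)$, except possibly $\lambda_\mu^2$ in the normal cases. (b) Let $\bar f_k:=\alpha f_k(\gamma,\theta_m)+(1-\alpha)f_k(\gamma,\theta_{\bar m})$. Up to $O(\delta|t|H_k^5)$, the quantity $\log(\bar f_k/f_{mk}^*)$ equals $\dot\phi_k(m)$ with $A_k$ and $V_k$ set to zero.
\end{lemma}

\begin{proof}
(a) Since $c$ is bounded away from zero, only $\lambda_\mu^4$ in the normal cases and $\lambda_\sigma^2$ in Case He need attention. In Case He, put $\kappa:=\frac29(1-c)$. Then
\[
(\lambda_\sigma^2+\kappa\lambda_\mu^4)^2=(\lambda_\sigma^2-\kappa\lambda_\mu^4)^2+4\kappa\lambda_\mu^2(\lambda_\mu\lambda_\sigma)^2=O(|t|^2).
\]
In Case Ho, the identity $(1-2\alpha)^2=1-4c$ gives
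\begin{equation}\label{t34}
c\lambda_\mu^4=3(1-2\alpha)\lambda_\mu t_3-2t_4.
\end{equation}

(b) Fix $\alpha$ and $(\bar\gamma,\bar\theta)$, write $f$ for $f_k(\bar\gamma,\bar\theta)$, and regard $\Phi:=\log(\bar f_k/f)$ as a function of $\lambda$. Its derivatives of order $1\leq j\leq5$ are $O(H_k^j)$, because $\log\{\alpha e^{x_1}+(1-\alpha)e^{x_2}\}$ has bounded derivatives. In Case G,
\[
\Phi=\tfrac12\tr(T\nabla_{\theta\theta'}f)/f+O(|\lambda|^3H_k^3),\qquad|\lambda|^3=O(\delta|t|).
\]

In the normal cases, expand $\Phi$ to the fourth order. By (a), we may discard the remainder, and also every monomial of degree at least three other than $\lambda_\mu^3$ and $\lambda_\mu^4$. To find the remaining coefficients, let $U$ equal $1-\alpha$ with probability $\alpha$ and $-\alpha$ otherwise. Its first four cumulants are $0$, $c$, $c(1-2\alpha)$, and $c(1-6c)$. Put $D:=(\theta_m-\theta_{\bar m})'\nabla_\theta$ and $x:=\lambda_\mu\nabla_\mu$. The normal density satisfies $\nabla_{\sigma^2}f=\frac12\nabla_\mu^2f$. Hence, as Taylor polynomials of degree four in $\lambda$,
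\[
\bar f_k=\E_Ue^{UD-cx^2/2}f=e^{\mathcal{K}}f,\qquad\mathcal{K}:=\frac c2(D^2-x^2)+\frac{c(1-2\alpha)}6D^3+\frac{c(1-6c)}{24}D^4.
\]
The operator $\mathcal{K}$ has no terms of degree below two and no term in $\lambda_\mu^2$. Every product of two of its terms is therefore discarded, and $\Phi$ reduces to $\mathcal{K}f/f$. The quadratic part of this is $\frac c2\sum_{(i,j)\neq(\mu,\mu)}\lambda_i\lambda_j\nabla_{ij}f/f$.

To find the pure powers of $\lambda_\mu$, set the other coordinates of $\lambda$ to zero. In Case Ho, $D=x$, and we obtain the terms in $t_3$ and $t_4$. In Case He, $D=x-(1-2\alpha)x^2/6$. The cubic terms cancel, and the quartic term is
\[
c\Big\{\frac{1-4c}{72}-\frac{1-4c}{12}+\frac{1-6c}{24}\Big\}x^4=-\frac{c(1-c)}{36}x^4=-\frac12\cdot\frac29c(1-c)\lambda_\mu^4\nabla_{\sigma^2}^2.
\]
This is the correction made in $T_{\sigma\sigma}$.

In all cases, moving the ratios $\nabla^jf/f$, $j\leq4$, from $(\bar\gamma,\bar\theta)$ to the true value costs $O(|t|^2H_k^5)$. Adding $\log(f/f_{mk}^*)=\Delta\eta_m'\nabla\log f_{mk}^*+O(|t|^2H_k^2)$ completes the proof.
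\end{proof}

\begin{lemma}\label{L-score}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\varrho$ range over $|\varrho|\leq Q_{mm}^*-\epsilon$. Then $s_k^m(\varrho)$ is a stationary martingale difference that is continuous in $\varrho$ and is $O(H_k^4)$. Uniformly in $\varrho$, $n^{-1}\sum_ks_k^m(\varrho)s_k^m(\varrho)'\to\I_\varrho^m$. The processes $\nu_n^1,\ldots,\nu_n^{M_0}$ converge jointly in distribution, in the uniform norm, to continuous centered Gaussian processes with the covariances of the scores.
\end{lemma}

\begin{proof}
Iterating (\ref{AV}) writes $A_k$ and $V_k$ as power series in $\varrho$. Since $\omega_k\leq1/Q_{mm}^*$, the coefficients of $\varrho^j$ in $\dot\phi_k$ and $\dot Q_k$ are $O(|t|(1+j)(Q_{mm}^*)^{-j}H_k^4)$. Applying (\ref{iterate}) to (\ref{linear}) for each coefficient gives
\[
s_k^m(\varrho)=\sum_{j\geq0}\varrho^js_{kj}^m,\qquad\sup_\varrho|\varrho^js_{kj}^m|\leq C(1+j)(1-\epsilon)^jH_k^4.
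\]
This proves continuity and the bound, and (i) gives the law of large numbers.

On $N$, we have $|\nabla^jf_k|\leq CK_kH_k^5p_k^*$ for $j\leq5$, and $K_kH_k^5$ is integrable. We may therefore differentiate $\int f=1$ under the integral sign. Now $f_{ik}^*\dot\phi_k(i)$ is a combination of derivatives of $f_{ik}^*$ with $\F_{k-1}$-measurable coefficients, so $\E[u_k^{*+}\dot\phi_k|\F_{k-1}]=0$. Also $\E[u_k^{*+}|\F_{k-1}]=u_k^*$, and $\dot\Delta_k$ is $\F_{k-1}$-measurable. Hence (\ref{score}) is a martingale difference, and by the same argument so is each $s_{kj}^m$.

By (ii), the processes obtained by truncating the series at $j=j_0$ converge jointly to Gaussian polynomials in $\varrho$. Martingale differences are orthogonal, so the expected supremum of the omitted part of $\nu_n^m$ is at most $C\sum_{j>j_0}(1+j)(1-\epsilon)^j$ for every $n$. The same bound holds for the Gaussian series. Letting $j_0\to\infty$ proves the result.
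\end{proof}

\begin{thebibliography}{99}
\bibitem[Abraham et~al.(2021)]{agn} Abraham, K., Gassiat, E., and Naulet, Z. (2021), ``Fundamental Limits for Learning Hidden Markov Model Parameters,'' arXiv:2106.12936.
\bibitem[Andrews(2001)]{andrews} Andrews, D. W. K. (2001), ``Testing When a Parameter Is on the Boundary of the Maintained Hypothesis,'' \emph{Econometrica}, 69, 683--734.
\bibitem[Atar and Zeitouni(1997)]{az} Atar, R. and Zeitouni, O. (1997), ``Exponential Stability for Nonlinear Filtering,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33, 697--725.
\bibitem[Bercu and Touati(2008)]{bt} Bercu, B. and Touati, A. (2008), ``Exponential Inequalities for Self-Normalized Martingales with Applications,'' \emph{Annals of Applied Probability}, 18, 1848--1869.
\bibitem[Billingsley(1961)]{billingsley} Billingsley, P. (1961), ``The Lindeberg--L\'evy Theorem for Martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.
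\bibitem[Carrasco et~al.(2014)]{chp} Carrasco, M., Hu, L., and Ploberger, W. (2014), ``Optimal Test for Markov Switching Parameters,'' \emph{Econometrica}, 82, 765--784.
\bibitem[Chernoff(1954)]{chernoff} Chernoff, H. (1954), ``On the Distribution of the Likelihood Ratio,'' \emph{Annals of Mathematical Statistics}, 25, 573--578.
\bibitem[Cho and White(2007)]{chowhite} Cho, J. S. and White, H. (2007), ``Testing for Regime Switching,'' \emph{Econometrica}, 75, 1671--1720.
\bibitem[Davies(1977)]{davies} Davies, R. B. (1977), ``Hypothesis Testing When a Nuisance Parameter Is Present Only under the Alternative,'' \emph{Biometrika}, 64, 247--254.
\bibitem[Delyon(2009)]{delyon} Delyon, B. (2009), ``Exponential Inequalities for Sums of Weakly Dependent Variables,'' \emph{Electronic Journal of Probability}, 14, 752--779.
\bibitem[Douc et~al.(2004)]{dmr} Douc, R., Moulines, \'E., and Ryd\'en, T. (2004), ``Asymptotic Properties of the Maximum Likelihood Estimator in Autoregressive Models with Markov Regime,'' \emph{Annals of Statistics}, 32, 2254--2304.
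\bibitem[Ekvall et~al.(2026)]{ekvall} Ekvall, K. O., H\"ossjer, O., Bottai, M., and Albin, J. M. P. (2026), ``Asymptotics for Likelihood Ratio Tests of Boundary Points with Singular Information and Unidentifiable Nuisance Parameters,'' arXiv:2605.08471.
\bibitem[Garcia(1998)]{garcia} Garcia, R. (1998), ``Asymptotic Null Distribution of the Likelihood Ratio Test in Markov Switching Models,'' \emph{International Economic Review}, 39, 763--788.
\bibitem[Gassiat and Keribin(2000)]{gk} Gassiat, E. and Keribin, C. (2000), ``The Likelihood Ratio Test for the Number of Components in a Mixture with Markov Regime,'' \emph{ESAIM: Probability and Statistics}, 4, 25--52.
\bibitem[Hamilton(1989)]{hamilton} Hamilton, J. D. (1989), ``A New Approach to the Economic Analysis of Nonstationary Time Series and the Business Cycle,'' \emph{Econometrica}, 57, 357--384.
\bibitem[Hansen(1992)]{hansen} Hansen, B. E. (1992), ``The Likelihood Ratio Test under Nonstandard Conditions: Testing the Markov Switching Model of GNP,'' \emph{Journal of Applied Econometrics}, 7, S61--S82.
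\bibitem[Kasahara and Shimotsu(2015)]{ks15} Kasahara, H. and Shimotsu, K. (2015), ``Testing the Number of Components in Normal Mixture Regression Models,'' \emph{Journal of the American Statistical Association}, 110, 1632--1645.
\bibitem[Kasahara and Shimotsu(2018)]{ks18} Kasahara, H. and Shimotsu, K. (2018), ``Testing the Number of Regimes in Markov Regime Switching Models,'' arXiv:1801.06862, version dated January 28, 2018.
\bibitem[Le~Gland and Mevel(2000)]{lm} Le Gland, F. and Mevel, L. (2000), ``Exponential Forgetting and Geometric Ergodicity in Hidden Markov Models,'' \emph{Mathematics of Control, Signals, and Systems}, 13, 63--93.
\bibitem[Qu and Zhuo(2021)]{quzhuo} Qu, Z. and Zhuo, F. (2021), ``Likelihood Ratio-Based Tests for Markov Regime Switching,'' \emph{Review of Economic Studies}, 88, 937--968.
\bibitem[Rao(1962)]{rao} Rao, R. R. (1962), ``Relations between Weak and Uniform Convergence of Measures with Applications,'' \emph{Annals of Mathematical Statistics}, 33, 659--680.
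\bibitem[Rodriguez-Rondon and Dufour(2026)]{rd} Rodriguez-Rondon, G. and Dufour, J.-M. (2026), ``Monte Carlo Likelihood-Ratio Tests for Markov Switching Models,'' Bank of Canada Staff Analytical Paper 2026-34.
\bibitem[Tadi\'c and Doucet(2018)]{tadic} Tadi\'c, V. Z. B. and Doucet, A. (2018), ``Stability of Optimal Filter Higher-Order Derivatives,'' arXiv:1806.09595.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, New York: Springer.
\bibitem[Weiss and Nadler(2015)]{wn} Weiss, R. and Nadler, B. (2015), ``Learning Parametric-Output HMMs with Two Aliased States,'' arXiv:1502.02158.
\end{thebibliography}

\end{document}
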